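# Linear scalarization of approximate solutions without solid cones: the role of the decision space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study approximate solutions, defined by convex improvement sets, of cone-convex vector optimization problems on bounded convex subsets of a Banach space X. The final space has no topology, and its ordering cone is pointed, vectorially closed and generating, but not necessarily solid. Multipliers are positive linear functionals on an order ideal containing the values of the problem. We prove that such multipliers characterize Benson proper solutions in every final space if and only if X is finite dimensional. For objectives of linear growth with values in an L-convex vector lattice, such as $L^p[0,1]$ with $0\le p<1$, they do so whenever X has nontrivial type. If X has the bounded approximation property, they do so in all these lattices if and only if $X^*$ has finite cotype. In the positive cases, for reflexive X, closed domains and vectorially closed improvement sets, we also obtain a Lagrangian characterization without constraint qualification.

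**Key words.** Vector optimization, improvement set, proper efficiency, linear scalarization, Lagrange multipliers, vector closure, type and cotype.

**Mathematics subject classification 2020.** Primary: 90C29, 90C48; Secondary: 46A40, 46B07, 90C46.

## 1 Introduction

Adán and Novo [1, 2] developed vector optimization in real linear spaces by means of the algebraic interior and the vector closure. Gutiérrez, Huerga, Jiménez and Novo [9] combined these tools with the improvement sets of Chicco et al. [6]. Under generalized convexity, they showed that the solutions defined by an improvement set E minimize linear scalarizations $\lambda\circ f$ up to the error $\inf_E\lambda$.

Their necessary conditions, like the later separation results in [12, 17], rest on solidity or relative solidity. For Benson solutions, [9, Theorem 5.4] requires the positive dual $K^+$ of the ordering cone to be solid. Every linear functional is then bounded on a base of K, so K is finite dimensional. Some restriction is needed, since $\mathbb R^{\mathbb N}$ has no strictly positive functional [9, Example 5.16]. The spaces $L^p[0,1]$, $0\le p<1$, are not locally convex and so are natural targets for an algebraic theory, but there even $K^+=\{0\}$.

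However, a multiplier only has to act on the values of the problem. We therefore let it be defined on an order ideal containing these values, as prices are in equilibrium theory [3], and we ask when solidity can then be dropped. The answer depends on the Banach space X of decisions. For cone-convex objectives of linear growth, bounded convex feasible sets and convex improvement sets, our main result (Corollary 5.6) says that these multipliers characterize the Benson E-proper solutions

- in all spaces ordered by a pointed, vectorially closed and generating cone, if and only if $\dim X<\infty$;
- in all L-convex vector lattices and on all closed subspaces of X, if and only if X has nontrivial type;
- in all L-convex vector lattices, when X has the bounded approximation property, if and only if $X^*$ has finite cotype.

The closest earlier results concern arbitrage. The theorem of Dalang, Morton and Willinger [7] gives scalarization for linear mappings $\mathbb R^n\to L^0$. The Kreps–Yan theorems in [18, 19] work inside a locally convex space given in advance, and [5, 14] study duality in $L^0$ with extended values. Our method for finding a suitable ideal comes from the factorization theory of Nikishin [16] and Maurey [15] and from Kalton's L-convexity [11]. We adapt it to convex mappings into lattices without topology.

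Section 2 contains the algebraic tools, and Section 3 constructs the ideal. Section 4 is devoted to Lagrange multipliers. Section 5 contains the scalarization theorem and the counterexamples showing that its scope is exact. Section 6 presents the conclusions.

## 2 Notations and preliminaries

By an *ordered linear space* we mean a real linear space $Y\neq\{0\}$ with a pointed convex cone K such that $K-K=Y$ and $\operatorname{vcl}K=K$. Here

$$\operatorname{vcl}A=\{y\in Y:\ \exists v\in Y,\ \exists t_n>0,\ t_n\to0,\ \text{with } y+t_nv\in A\ \ \forall n\}.$$

Every Archimedean vector lattice is an example. We write $\le$ for the order and $K_0=K\setminus\{0\}$. A set A is *free disposal* if $A+K=A$. An *improvement set* is a nonempty free disposal set that does not contain 0.

Let X be a Banach space with closed unit ball $B_X$. We consider the problem

$$\operatorname{Min}\{f(x):x\in S\}.\tag{2.1}$$

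Unless otherwise stated, $f:X\to Y$ is K-convex, $S\subset X$ is nonempty, bounded and convex, and E is a convex improvement set. Following [9], for $x_0\in S$ we write

$$x_0\in\operatorname{Op}(f,S;E)\iff (f(S)-f(x_0))\cap(-E)=\emptyset,$$

$$x_0\in\operatorname{Be}(f,S;E)\iff \operatorname{vcl}\operatorname{cone}(f(S)+E-f(x_0))\cap(-K)=\{0\}.$$

For type, cotype and summing operators we refer to [8].

**Definition 2.1.** A subspace $I\subset Y$ is an *ideal* if it equals the union of the order intervals $\{y:-v\le y\le v\}$, $v\in I\cap K$. A *multiplier* is a linear functional λ on an ideal $I_\lambda$ that is nonnegative on $I_\lambda\cap K$. When E meets $I_\lambda$, we set
$$\tau_E(\lambda)=\inf\{\lambda(e):e\in E\cap I_\lambda\}.$$

**Definition 2.2.** (a) A set $B\subset Y$ is *v-bounded* if, for all sequences $(b_n)\subset B$ and $0<t_n\to0$, there is $v\in K$ with $-v\le t_nb_n\le v$ for infinitely many n.

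(b) The mapping f has *linear growth* if $\{f(x)/(1+\|x\|):x\in X\}$ is v-bounded.

(c) Let Y be a vector lattice. The r-th largest of $b_1,\dots,b_m\in K$ is
$$b_{(r)}=\sup_{|J|=r}\ \inf_{l\in J}b_l .$$
We call Y *L-convex* if, for each v-bounded $B\subset K$ and each $\theta\in(0,1)$, the elements $b_{(r)}$ with $m\in\mathbb N$, $b_1,\dots,b_m\in B$ and $r\ge\theta m$ form a v-bounded set.

**Remark 2.3.** (a) Order bounded sets are v-bounded, and so are finite sums of v-bounded sets.

(b) In a complete metrizable locally solid vector lattice, v-boundedness is ordinary boundedness. Indeed, a null sequence $(y_n)$ has a subsequence for which $v=\sum_j j|y_{n_j}|$ converges, and then $|y_{n_j}|\le v/j$. Conversely, $t_n|b_n|\le v$ implies $t_n^2b_n\to0$.

(c) Definition 2.2(c) is an algebraic version of the notion introduced in [11] for quasi-Banach lattices. The inequality $b_{(r)}\le(r^{-1}\sum_l b_l^p)^{1/p}$ shows that $\mathbb R^{\mathbb N}$ and all p-convex quasi-Banach lattices are L-convex. This includes $L^p$ and $\ell^p$ for $p>0$. The space $L^0(P)$ over a probability P is L-convex because $P(b_{(r)}>t)\le r^{-1}\sum_lP(b_l>t)$.

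Let $\mathcal U$ be the family of convex v-bounded subsets of K containing 0. For $U\in\mathcal U$ we define

$$\|y\|_U=\inf\{t>0:\ -tu\le y\le tu\text{ for some }u\in U\},\qquad I_U=\{y:\|y\|_U<\infty\}.$$

Then $I_U$ is an ideal and $\|\cdot\|_U$ is a seminorm on it. As K is generating, any finite subset of Y can be included in $I_U$ by replacing U with $U+\operatorname{co}\{0,v\}$ for a suitable $v\in K$.

**Lemma 2.4.** *Let $U\in\mathcal U$, let A be a convex free disposal set meeting $I_U$, and let $y\in I_U\setminus\operatorname{vcl}A$. There is a $\|\cdot\|_U$-continuous multiplier λ on $I_U$ such that $\lambda(y)<\inf_{A\cap I_U}\lambda$.*

*Proof.* Suppose that the distance from y to $A\cap I_U$ is zero. Then $a_n-y\le u_n/n^2$ for some $a_n\in A$ and $u_n\in U$. There is $v\in K$ with $u_n/n\le v$ for infinitely many n. For these n we have $y+v/n\ge a_n$, so $y\in\operatorname{vcl}A$, a contradiction.

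The Hahn–Banach theorem now gives λ. It is nonnegative on $I_U\cap K$ because A is free disposal. □

## 3 Dominated convex mappings

**Definition 3.1.** The mapping f is *dominated* if for each bounded set $D\subset X$ there is $U\in\mathcal U$ with $\sup_{x\in D}\|f(x)\|_U<\infty$.

The difficulty is that U must be convex, while the convex hull of a v-bounded set need not be v-bounded. We begin with two standard arguments for convex mappings (compare [4]).

**Lemma 3.2.** *(i) If $\dim X<\infty$, then f is order bounded on bounded sets, and hence dominated.*

*(ii) If $\|f(x)\|_U<c$ on $S+B_X$, then $\|f(x)-f(x')\|_U\le4c\|x-x'\|$ for $x,x'\in S$.*

*Proof.* (i) Enclose the bounded set in a symmetric polytope. Choose $v\in K$ with $-v\le f(0)$ and $f\le v$ at the vertices. On the polytope we have $v\ge f(x)\ge2f(0)-f(-x)\ge-3v$.

(ii) Let $d=\|x-x'\|>0$ and $x''=x'+(x'-x)/d$. By convexity,
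$$f(x')-f(x)\le\frac d{1+d}\,(f(x'')-f(x))\le2cd\,u$$
for some $u\in U$. Exchanging x and $x'$ and using the convexity of U, we obtain the estimate. □

In infinite dimensions we use the following assumption.

**(T)** Either X has nontrivial type, or X has the bounded approximation property and $X^*$ has finite cotype.

It holds for Hilbert spaces, for $L^q$ with $1<q\le\infty$, for $c_0$ and for $C[0,1]$. The second half of the next proof is Maurey's extrapolation argument [15].

**Lemma 3.3.** *Assume (T). There are $s>1$, $c>0$ and $\theta\in(0,1)$ with the following property. If $y_1,\dots,y_n\in X$ and $\sum_j\|y_j\|^s\le1$, there are $z_1,\dots,z_m\in cB_X$ such that, for each $\xi\in X^*$,*

$$|\xi(z_l)|\ge\max_j|\xi(y_j)|\quad\text{for at least }\theta m\text{ indices }l.\tag{3.1}$$

*Proof.* Suppose first that X has type $s>1$, and consider the $2^n$ sums $\sum_j\pm y_j$. Reversing all signs except the j-th shows that at least half of them satisfy $|\xi(z)|\ge|\xi(y_j)|$. By Markov's inequality, at most a quarter have norm greater than a constant c depending only on X. Replacing these by 0 gives (3.1) with $\theta=1/4$.

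Suppose now that $X^*$ has finite cotype and X has the bounded approximation property. There are $s>1$ and $\gamma\ge1$ such that the summing norms satisfy $\pi_1(T)\le\gamma\pi_s(T)$ for every operator T defined on $X^*$. This is [8, Corollary 11.16], and a direct sum argument makes γ independent of the range.

Let $\mu_0$ give mass $\|y_j\|^s$ to $y_j/\|y_j\|$ for each nonzero $y_j$, and the remaining mass to 0. For a Radon probability μ on $(B_{X^{**}},w^*)$, the natural map $X^*\to L^s(\mu)$ has s-summing norm at most 1. Hence Pietsch's domination theorem yields, inductively, Radon probabilities $\mu_k$ on $B_{X^{**}}$ with

$$\|\zeta\|_{L^s(\mu_k)}\le\gamma\|\zeta\|_{L^1(\mu_{k+1})},\qquad\zeta\in X^*,\ k\ge0.$$

Take a finite rank operator R on X that fixes all the $y_j$ and whose norm is at most a constant $c_0$ depending only on X. Let
$$W=\sum_{k\ge1}2^{-k}\varepsilon_kR^{**}w_k,$$
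where $w_k$ has law $\mu_k$, the $\varepsilon_k$ are random signs, and all these variables are independent. Then $W\in R(X)$ and $\|W\|\le c_0$.

Fix ξ, and put $\zeta=R^*\xi$ and $m_k=\|\zeta\|_{L^1(\mu_k)}$. Then $\max_j|\xi(y_j)|\le\gamma m_1$. The $m_k$ are bounded, so some $k\ge1$ maximizes $2^{-k}m_k$. For this k,
$$\|\zeta\|_{L^s(\mu_k)}\le\gamma m_{k+1}\le2\gamma m_k.$$
Hölder's inequality gives $\mu_k(|\zeta|\ge m_k/2)\ge\rho:=(4\gamma)^{-s/(s-1)}$. By the sign reversal used above, with probability at least $\rho/2$,

$$|\xi(W)|\ge2^{-k}m_k/2\ge m_1/4\ge\max_j|\xi(y_j)|/(4\gamma).$$

Finally, the sets $\{z\in R(X):|\xi(z)|\ge t\}$ form a Vapnik–Chervonenkis class, since $R(X)$ is finite dimensional. By the uniform law of large numbers, some finite sample of $4\gamma W$ satisfies (3.1) for all ξ, with $\theta=\rho/4$. □

**Theorem 3.4.** *Assume (T), and let Y be an L-convex vector lattice. Every K-convex mapping $f:X\to Y$ of linear growth is dominated.*

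*Proof.* By rescaling it suffices to consider $B_X$. The mapping
$$\varphi(x)=(f(x)-f(0))\vee(f(-x)-f(0))$$
is even, K-convex and of linear growth. Moreover, $\varphi(0)=0$ and $|f(x)-f(0)|\le\varphi(x)$. So we have to prove that $\operatorname{co}\varphi(B_X)$ is v-bounded.

In a convex combination with n terms and weights $p_i$, repeat the i-th term $\lceil np_i\rceil$ times. The combination is at most twice the mean of the resulting list. It is therefore enough to treat the means
$$a=\frac1N\sum_{i=1}^N\varphi(x_i),\qquad x_i\in B_X.$$

Take s, c and θ from Lemma 3.3. Fix $\alpha\in(1/s,1)$ and let $\kappa=(\sum_{j\ge1}j^{-\alpha s})^{1/s}$. For each $\sigma\in\{1,\dots,N\}^N$, the lemma provides vectors $z_{\sigma,1},\dots,z_{\sigma,m}\in\kappa cB_X$ such that, for every $\xi\in X^*$,

$$|\xi(z_{\sigma,l})|\ge\max_{j\le N}j^{-\alpha}|\xi(x_{\sigma_j})|\quad\text{for at least }\theta m\text{ indices }l.\tag{3.2}$$

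By repeating the lists we may use the same m for all σ.

By linear growth, the elements $b_{\sigma,l}=\varphi(Nz_{\sigma,l})/N$ lie in a v-bounded set that does not depend on N or on the $x_i$. Let $b^*$ be the $\lceil\theta mN^N/2\rceil$-th largest of them. Since Y is L-convex, the theorem follows from the inequality

$$a\le\frac2{1-\alpha}\,b^*.\tag{3.3}$$

To prove (3.3), let G be the span of the $x_i$ and the $z_{\sigma,l}$. By Lemma 3.2(i), φ maps the open ball of radius $N(2+\kappa c)$ of G into a principal ideal. By the Kakutani–Krein theorem, this ideal is isomorphic to a lattice of real functions with pointwise operations. Hence it suffices to check (3.3) after applying a point evaluation h. The function $\psi=h\circ\varphi$ is real, even and convex on that ball, and $\psi(0)=0$.

Let $a_1\ge\dots\ge a_N$ be the numbers $\psi(x_i)$ in decreasing order. Choose r maximizing $(r/N)^\alpha a_r$, and call the maximum β. Then

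$$h(a)\le\frac\beta N\sum_{i=1}^N(N/i)^\alpha\le\frac\beta{1-\alpha}.$$

For a proportion at least $1-(1-r/N)^{N/r}>1/2$ of the sequences σ, there is $j\le\lceil N/r\rceil$ with $\psi(x_{\sigma_j})\ge a_r$. Fix such σ and j, and let $w=Nj^{-\alpha}x_{\sigma_j}$. Since $Nj^{-\alpha}\ge1$ and $j\le2N/r$, convexity gives
$$\psi(w)\ge Nj^{-\alpha}a_r\ge N\beta/2.$$

Extend a subgradient of ψ at w to some $\xi\in X^*$. For each index l in (3.2), one of the vectors $\pm Nz_{\sigma,l}$ has ξ-value at least $\xi(w)$. As ψ is even, $\psi(Nz_{\sigma,l})\ge\psi(w)$. Thus $h(b_{\sigma,l})\ge\beta/2$ for at least $\theta mN^N/2$ pairs $(\sigma,l)$. It follows that $h(b^*)\ge\beta/2$, which proves (3.3). □

## 4 E-optimality and Lagrange multipliers

Let Z be a second ordered linear space with cone M, and let $g:X\to Z$ be M-convex. In this section

$$S=\{x\in D:g(x)\in-M\},$$

where $D\subset X$ is closed, bounded and convex.

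**Theorem 4.1.** *Let X be reflexive, f and g dominated, and E vectorially closed. A point $x_0\in S$ belongs to $\operatorname{Op}(f,S;E)$ if and only if there are multipliers λ in Y and μ in Z, with $f(D)\subset I_\lambda$, $g(D)\subset I_\mu$ and $E\cap I_\lambda\ne\emptyset$, such that*

$$\lambda(f(x_0))-\tau_E(\lambda)<\inf_{x\in D}\{\lambda(f(x))+\mu(g(x))\}.\tag{4.1}$$

*Proof.* Suppose that (4.1) holds and that $e=f(x_0)-f(x)\in E$ for some $x\in S$. Then $e\in I_\lambda$, so $\lambda(f(x))\le\lambda(f(x_0))-\tau_E(\lambda)$. Since $\mu(g(x))\le0$, this contradicts (4.1).

Conversely, let $x_0\in\operatorname{Op}(f,S;E)$. Put $F=(f,g)$ and $y_0=(f(x_0),0)$. The set
$$A=F(D)-y_0+E\times M$$
is convex and free disposal, and $0\notin A$. We claim that $0\notin\operatorname{vcl}A$.

Otherwise there are $x_n\in D$, $0<t_n\to0$ and w with $y_0+t_nw-F(x_n)\in E\times M$. We may take $w\in K\times M$. This relation is preserved by convex combinations of the pairs $(x_n,t_n)$. By reflexivity and Mazur's lemma we may therefore assume that $x_n\to x\in D$ in norm. By Lemma 3.2(ii) and v-boundedness, along a subsequence,

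$$F(x)\le F(x_n)+s_nv\quad\text{for some }v\in K\times M\text{ and }0<s_n\to0.\tag{4.2}$$

Hence $y_0-F(x)+(t_n+s_n)(w+v)\in E\times M$. As E and M are vectorially closed, $y_0-F(x)\in E\times M$. This means that $0\in A$, and the claim is proved.

Now choose sets $U_1$ and $U_2$ as in Definition 3.1 for f and g on D, with $E\cap I_{U_1}\ne\emptyset$. Lemma 2.4, applied to $U_1\times U_2$, A and the origin, gives $(\lambda,\mu)$ satisfying (4.1). □

**Remark 4.2.** Inequality (4.1) implies $-\tau_E(\lambda)<\mu(g(x_0))\le0$. It also shows that $x_0$ minimizes $\lambda\circ f+\mu\circ g$ on D with error $\tau_E(\lambda)+\mu(g(x_0))$. This is the precision in [9, Theorem 4.9], obtained here without solidity or a Slater point. By Lemma 3.2(i), Theorem 4.1 applies to all cone-convex f and g on $\mathbb R^n$.

For random criteria, linear growth can be replaced by continuity if the Lagrangian may take the value $+\infty$. We use the following fact [5, Lemma 2.3]: a convex subset of $L^0_+(P)$ that is bounded in probability is bounded in $L^1(Q_0)$ for some probability $Q_0$ equivalent to P.

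**Theorem 4.3.** *Let X be reflexive and satisfy (T). Let $Y=L^0(P_1)$ and $Z=L^0(P_2)$, let f and g be continuous in probability, and let $E\subset K$ be vectorially closed. A point $x_0\in S$ belongs to $\operatorname{Op}(f,S;E)$ if and only if there are finite measures $Q_i$ equivalent to $P_i$, under which $f(x_0)$ and all $f(x)^-$, $g(x)^-$ with $x\in D$ are integrable, such that*

$$\int f(x_0)\,dQ_1<\inf_{e\in E}\int e\,dQ_1+\inf_{x\in D}\Big\{\int f(x)\,dQ_1+\int g(x)\,dQ_2\Big\}.$$

*Proof.* Sufficiency is proved as before. For necessity, keep the notation of the previous proof and regard $Y\times Z$ as $L^0$ of a disjoint union. Continuity and Remark 2.3(b) give (4.2), so again $0\notin\operatorname{vcl}A$.

The directional derivative $F'(x)=\inf_{t>0}(F(tx)-F(0))/t$ is sublinear, and for every $\delta>0$,
$$F(0)-F(-\delta x)\le\delta F'(x)\le F(\delta x)-F(0).$$
By continuity at 0, the set $F'(B_X)$ is bounded in probability. Thus $F'$ is dominated, by Theorem 3.4.

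Choose an equivalent probability $Q_0$ such that $F'(D)$ is bounded in $L^1(Q_0)$ and such that $F(0)$, $y_0$ and one point of A are integrable. Since $F\ge F(0)+F'$ and $E\subset K$, we have $\sup_{a\in A}\int a^-dQ_0<\infty$.

Apply Lemma 2.4 with U equal to the positive part of the unit ball of $L^1(Q_0)$. We obtain $z\in L^\infty_+$ with
$$\inf\Big\{\int za\,dQ_0:a\in A\cap L^1(Q_0)\Big\}>0.$$
This remains true for $z+\varepsilon$ if $\varepsilon>0$ is small. For $a\in A\setminus L^1(Q_0)$ we have $\int(z+\varepsilon)a\,dQ_0=+\infty$. The two components of the measure $(z+\varepsilon)Q_0$ are therefore the required ones. □

## 5 E-proper optimality and linear scalarization

We return to problem (2.1). For $x_0\in S$, let $\Lambda(x_0)$ be the set of multipliers λ such that $f(S)\subset I_\lambda$, $E\cap I_\lambda\ne\emptyset$ and

$$\lambda(f(x_0))-\tau_E(\lambda)\le\lambda(f(x)),\qquad\forall x\in S.$$

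Taking $x=x_0$, we see that these multipliers are nonnegative on $E\cap I_\lambda$. The characterization we seek is

$$x_0\in\operatorname{Be}(f,S;E)\iff\forall k\in K_0,\ \forall v\in Y,\ \exists\lambda\in\Lambda(x_0):\ k,v\in I_\lambda,\ \lambda(k)>0.\tag{5.1}$$

**Theorem 5.1.** *Assume one of the following conditions:*

*(a) X is finite dimensional.*

*(b) X satisfies (T), Y is an L-convex vector lattice and f has linear growth.*

*Then (5.1) holds. If moreover S is separable and $x_0\in\operatorname{Be}(f,S;E)$, some $\lambda\in\Lambda(x_0)$ is strictly positive on all of $K_0\cap\operatorname{span}f(S)$.*

*Proof.* Let
$$C=\{ty:t>0,\ y\in f(S)+E-f(x_0)\}.$$
This set is convex and free disposal. Let λ be a multiplier whose ideal contains $f(S)$ and meets E. If $t(f(x)+e-f(x_0))\in I_\lambda$ with $t>0$, then $e\in I_\lambda$. Hence $\lambda\in\Lambda(x_0)$ if and only if $\lambda\ge0$ on $C\cap I_\lambda$.

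Assume the right side of (5.1). If $x_0\notin\operatorname{Be}(f,S;E)$, then $-k+t_nv\in C\cup\{0\}$ for some $k\in K_0$, $v\in Y$ and $t_n\to0$. The multiplier associated with k and v satisfies $-\lambda(k)+t_n\lambda(v)\ge0$ for all n, which contradicts $\lambda(k)>0$.

Conversely, let $x_0\in\operatorname{Be}(f,S;E)$ and fix k and v. The mapping f is dominated, by Lemma 3.2(i) or Theorem 3.4. Choose $U\in\mathcal U$ such that $\|f\|_U$ is bounded on $S+B_X$ and $I_U$ contains k, v and a point of E. For each $k'\in K_0\cap I_U$ we have $-k'\notin\operatorname{vcl}C$. By Lemma 2.4, there is a continuous multiplier $\lambda_{k'}$ on $I_U$ with
$$-\lambda_{k'}(k')<\inf_{C\cap I_U}\lambda_{k'}.$$
The infimum is 0 by homogeneity. Thus $\lambda_{k'}\in\Lambda(x_0)$ and $\lambda_{k'}(k')>0$, and (5.1) follows.

For the last assertion we use an argument of Klee [13]. By Lemma 3.2(ii), $\operatorname{span}f(S)$ is separable for $\|\cdot\|_U$. Hence countably many of the open sets $\{\lambda_{k'}>0\}$ cover $K_0\cap\operatorname{span}f(S)$. Normalize the corresponding functionals $\lambda_n$ and take $\lambda=\sum_n2^{-n}\lambda_n$. □

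In $L^0$ the multiplier can be taken to be an expectation.

**Corollary 5.2.** *Let X satisfy (T), let $f:X\to L^0(P)$ have linear growth, and let $x_0\in\operatorname{Be}(f,S;E)$. Then $\Lambda(x_0)$ contains a multiplier of the form $y\mapsto\int y\,dQ$, where Q is a probability equivalent to P.*

*Proof.* By the fact quoted before Theorem 4.3, the set U in the preceding proof can be replaced by the positive part of the unit ball of $L^1(Q_0)$, for some $Q_0$ equivalent to P. For each event B of positive probability, the multiplier $\lambda_{1_B}$ is then given, after scaling, by a density $0\le z_B\le1$ with $\int_Bz_B\,dQ_0>0$.

By exhaustion, countably many of the sets $\{z_B>0\}$ cover the space up to a null set. A convex series of the corresponding densities is strictly positive and, after normalization, defines Q. □

**Definition 5.3.** The pair $(X,Y)$ has the *scalarization property* if (5.1) holds for every K-convex $f:X\to Y$ of linear growth, every bounded convex S, every convex improvement set E and every $x_0\in S$.

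The next two theorems show that the conditions on X are needed. The first construction is inspired by pathological submeasures [10].

**Theorem 5.4.** *If X is infinite dimensional, there is an Archimedean vector lattice Y such that $(X,Y)$ does not have the scalarization property.*

*Proof.* Choose a biorthogonal sequence $(e_i,e_i^*)$ with $\|e_i\|=1$. Define
$$G_j=\operatorname{span}\{e_i^*:i\le j^2\},\qquad\Omega_j=\Big\{\xi\in G_j:\sum_{i\le j^2}|\xi(e_i)|=j^3\Big\},\qquad\Omega=\prod_j\Omega_j.$$
Let $R_j$ be the maximum of the norm on $\Omega_1\cup\dots\cup\Omega_j$.

Call a sequence $H=(H_j)$ of subspaces $H_j\subset G_j$ *thick* if $\dim(G_j/H_j)/j^2\to0$. In that case the set
$$\Omega(H)=\{\omega\in\Omega:\omega_j\in H_j\text{ for all large }j\}$$
is nonempty. Given thick sequences $H^1,H^2,\dots$, put $H_j=\bigcap_{n\le n(j)}H_j^n$, where $n(j)\to\infty$ slowly enough. Then H is thick and $\Omega(H)\subset\bigcap_n\Omega(H^n)$. Consequently, the quotient Y of $\mathbb R^\Omega$ by the functions vanishing on some $\Omega(H)$ is an Archimedean vector lattice in which $1\neq0$.

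Set $f(x)(\omega)=\sup_j|\omega_j(x)|$. This function is finite on $\Omega(H)$ for $H_j=\{\xi\in G_j:\xi(x)=0\}$. So it defines an element of K, and f is sublinear.

We check that $f(B_X)$ is v-bounded, which gives linear growth. Let $x_n\in B_X$ and $0<t_n\to0$, and pass to a subsequence with $t_nR_n\le1$. The subspaces
$$H_j=\{\xi\in G_j:\xi(x_1)=\dots=\xi(x_j)=0\}$$
form a thick sequence. If $\omega_j\in H_j$ for all $j>J$, then
$$t_nf(x_n)(\omega)\le t_nR_{\max\{J,n\}}\le\max\{1,t_nR_J\}.$$
Thus $\sup_nt_nf(x_n)$ is finite on $\Omega(H)$ and defines the required bound in Y.

Take $S=B_X$ and $E=K_0$. Since $f(S)+E\subset K$, we have $0\in\operatorname{Be}(f,S;E)$. If (5.1) held, there would be $\lambda\in\Lambda(0)$ with $\lambda(1)=1$. The continuous seminorms $p_j(x)=\lambda(\omega\mapsto|\omega_j(x)|)$ satisfy $p_j(x)\le\lambda(f(x))$. By the Banach–Steinhaus theorem they are uniformly bounded on $B_X$. This contradicts $\sum_{i\le j^2}p_j(e_i)=j^3$. □

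**Theorem 5.5.** *Let $0\le p<1$. If $X^*$ does not have finite cotype, then $(X,L^p[0,1])$ does not have the scalarization property, and (5.1) fails for a continuous linear mapping f.*

*Proof.* Let P be Lebesgue measure and let $\eta_{n,i}$ be independent standard Cauchy variables. Since $|\eta_{n,i}|$ has infinite mean, we can choose $N_n$ such that

$$P\Big(\frac1{N_n}\sum_{i\le N_n}|\eta_{n,i}|\ge n2^n\Big)\ge1-\frac1n.\tag{5.2}$$

By the Maurey–Pisier theorem [8, Chapter 14], $X^*$ contains 2-isomorphic copies of $\ell_\infty^N$ for all N. By duality, there are operators $u_n:X\to\ell_1^{N_n}$ with $\|u_n\|\le2$, and points $x_{n,i}\in2B_X$ such that $u_n(x_{n,i})$ is the i-th unit vector. Define

$$f(x)=\sum_n2^{-n}\sum_{i\le N_n}u_n(x)_i\,\eta_{n,i}.$$

The series converges almost surely to a Cauchy variable of scale
$$d(x)=\sum_n2^{-n}\|u_n(x)\|_1\le2\|x\|.$$
Hence $f:X\to L^p$ is linear and continuous. Let $S=B_X$ and

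$$E=\Big\{y\in L^p:\ y^-\in L^1\text{ and }\int_By\,dP>0\text{ whenever }P(B)\ge1/8\Big\}.$$

This is a convex improvement set, invariant under positive scalars. Every $e\in E$ satisfies $P(e\le0)<1/8$.

First we show that $0\in\operatorname{Be}(f,S;E)$. If not, there are $x_n\in X$, $e_n\in E$ and $k\in K_0$ such that $y_n=f(x_n)+e_n\to-k$ in probability. Since $P(y_n\ge d(x_n))\ge1/4-1/8$, we get $d(x_n)\to0$, and so $e_n\to-k$. Given $\varepsilon>0$, the set $B=\{e_n\le\varepsilon\}$ has probability at least $1/8$ for large n. The definition of E then gives $\int e_n^-\,dP\le\varepsilon$. By Fatou's lemma $k=0$, a contradiction.

Now suppose that $\lambda\in\Lambda(0)$ and $\lambda(1)=1$. If $P(B)>0$, the bounded function $1-1_B/(9P(B))$ belongs to E, so $\lambda(1_B)\le9P(B)$. Thus λ coincides on $L^\infty$ with integration against a probability $Q\le9P$. By truncation,
$$\int|f(x)|\,dQ\le\lambda(|f(x)|)<\infty,\qquad x\in X.$$
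The closed graph theorem gives a constant c with $\int|f(x)|\,dQ\le c\|x\|$.

On the other hand, $f(x_{n,i})=2^{-n}\eta_{n,i}+r_{n,i}$, where $r_{n,i}$ depends only on the variables $\eta_{m,j}$ with $m\ne n$. Conditionally on these variables, the $|f(x_{n,i})|$, $i\le N_n$, are independent. Each is stochastically larger than $2^{-n}|\eta_{n,i}|$, because the Cauchy density is symmetric and unimodal. By (5.2), their mean is at least n outside a set of P-measure at most $1/n$. Integrating against Q gives $2c\ge n-9$ for all n, which is impossible. □

We can now state the classification.

**Corollary 5.6.** *Let X be a Banach space and $0\le p<1$.*

*(i) The pair $(X,Y)$ has the scalarization property for every ordered linear space Y if and only if $\dim X<\infty$.*

*(ii) The pair $(X_0,Y)$ has it for every closed subspace $X_0\subset X$ and every L-convex vector lattice Y if and only if X has nontrivial type.*

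*(iii) Suppose that X has the bounded approximation property. The pair $(X,Y)$ has it for every L-convex vector lattice Y if and only if $X^*$ has finite cotype.*

*In (ii) and (iii), the class of L-convex lattices may be replaced by the single space $L^p[0,1]$.*

*Proof.* Everything follows from Theorems 5.1, 5.4 and 5.5, except the necessity in (ii). If X has trivial type, then by Pisier's theorem [8, Chapter 13] each of its closed finite codimensional subspaces contains 2-isomorphic copies of every $\ell_1^n$. Mazur's construction of basic sequences then gives a closed subspace $X_0$ with a finite dimensional decomposition whose n-th block is such a copy.

The blocks are uniformly complemented in $X_0$, so $X_0^*$ contains the spaces $\ell_\infty^n$ uniformly. Hence $X_0^*$ does not have finite cotype, and Theorem 5.5 applies. □

We close with an example in which the decision space is just a linear space. It shows that weighted sums can miss a Benson solution even when strictly positive functionals exist and the value $+\infty$ is allowed.

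**Example 5.7.** Let $0<p<1$ and let T be the set of nonempty finite words over four letters. Let Y consist of the real families indexed by $\{0\}\cup T$ such that
$$|y_0|^p+\sum_{w\in T}2^{-|w|}|y_w|^p<\infty.$$
This lattice is isomorphic to $\ell^p$. Denote its unit vectors by $\delta_0$ and $\delta_w$. For an infinite word β put $a_\beta=\sum_n2^n\delta_{\beta|n}\in Y$.

Take $X=Y$, $f=\mathrm{Id}$ and $E=K_0$. Let S be the convex hull of 0, the vectors $a_\beta-\delta_0$, and the vectors $\delta_0-1_J$ with $J\subset T$ finite. Each element of $\operatorname{cone}(S+E)$ dominates a vector
$$t(a-\delta_0)+t'(\delta_0-u),\qquad t,t'\ge0,$$
where a and u are supported on T, $0\le u\le1$, and $a_w=2^{|w|}\nu(w)$. Here ν is a finitely supported probability on infinite words, and $\nu(w)$ is the mass of those beginning with w.

The minimal words with $a_w\ge2$ satisfy $a_w<4$, and their ν-masses add up to 1. Hence $\sum2^{-|w|}\ge1/4$ over these words. Suppose that a sequence in the cone converges to $-k\in-K$. The coordinate 0 gives $t_n'\le t_n+o(1)$, and the minimal words give $(2t_n-t_n')^+\to0$. Thus $t_n,t_n'\to0$ and $k=0$. Therefore $0\in\operatorname{Be}(f,S;E)$.

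Suppose that weights $z_j\ge0$ with $z_0=1$ satisfy $\sum_jz_jy_j\in[0,+\infty]$ for all $y\in S$. The vectors $\delta_0-1_J$ give $\sum_{w\in T}z_w\le1$. For a uniformly random β, the mean of $\sum_n2^nz_{\beta|n}$ is then $\sum_w2^{-|w|}z_w\le1/2$. So some vector $a_\beta-\delta_0$ has a negative weighted sum, a contradiction.

## 6 Conclusions

Once multipliers are allowed to live on an ideal containing the data, solidity can be replaced by a condition on the decision space. For cone-convex problems on bounded convex sets with finitely many variables, scalarization holds for every pointed, vectorially closed and generating cone. For objectives of linear growth in L-convex lattices, it is governed by type and cotype. For instance, with values in $L^p[0,1]$, $0\le p<1$, it holds on $\ell^2$, $c_0$ and $L^\infty$, and it fails on $\ell^1$ and $L^1$.

Two questions are not settled here. We do not know whether the bounded approximation property can be removed from the sufficiency part of Corollary 5.6(iii). We have also not determined the weakest growth condition under which Theorem 3.4 holds.
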